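# GLOBAL CONVERGENCE OF THE COLEMAN–CONN EXACT PENALTY METHOD: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the global convergence theorem for the exact penalty method of Coleman and Conn. The assumptions are theirs: bounded iterates, finitely many stationary points, independent active gradients, strict second-order conditions, a line-search condition, and bounded, asymptotically exact projected Hessian approximations. For a sufficiently small acceptance parameter, the iterates converge to a first-order point of the penalty function and eventually every step is a Newton step. We fix two details that the original description leaves open, and show by examples that they cannot be chosen arbitrarily.

*Key words:* Nonlinear Programming, Exact Penalty Methods, Global Convergence, Active Constraints.

## 1. Introduction

Consider the problem

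$$\text{minimize } f(x)\quad\text{subject to}\quad \phi_i(x)\ge 0,\quad i=1,\dots,m, \tag{1.1}$$

with $x\in\mathbf R^n$, and, for fixed $\mu>0$, its exact penalty function

$$p(x)=f(x)-\frac1\mu\sum_{i=1}^m\min(0,\phi_i(x)). \tag{1.2}$$

Coleman and Conn [4] minimize $p$ by combining horizontal steps, dropping steps and Newton steps. Their main result [4, Theorem 1] says that, under the assumptions listed in Section 4.1, the activity tolerance stays away from zero, the iterates converge to a first-order point of $p$, and ultimately only Newton steps are taken. The rate of convergence is treated in [3]. Our purpose is to prove the global theorem more simply, using only Taylor's theorem and compactness.

The closest earlier proof is that of [4]. From it we keep the computation of the slope of a dropping step, and the observation that a fixed decrease in $p$ can occur only finitely often. The method was adapted to least squares in [8], and Mahdavi-Amiri and Ansari [7] report global convergence of such an adaptation under a weakened condition. We have seen only the abstract of [7], so our comparisons are with [4].

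Our other tools are also familiar. Comparing $p$ with a Lagrangian is standard for exact penalties [6] and for second-order corrections (see [2, 5]). Identifying active constraints through strict complementarity is in the spirit of [1], and the final cluster-point argument is Ostrowski's [9]. The contribution is the way they are combined, which is outlined in Section 2.3.

Sections 2 and 3 describe the method, Section 4 contains the proof, and Section 5 gives the examples.

## 2. Motivation

### 2.1. The horizontal and vertical steps

Unmarked norms are Euclidean, and $J=[0,1/\mu]$. At the point $x^k$ the method holds a *working set* $I_k\subseteq\{1,\dots,m\}$. The *pseudo-gradient* is

$$g^k=\nabla f(x^k)-\frac1\mu\sum_{i\in V_k}\nabla\phi_i(x^k),\qquad V_k=\{i\notin I_k \mid \phi_i(x^k)<0\}. \tag{2.1}$$

Let $\Phi_k=(\phi_i)_{i\in I_k}$, and let $A_k$ have the columns $\nabla\phi_i(x^k)$, $i\in I_k$, assumed independent. Let the columns of $Z_k$ be an orthonormal basis of the null space of $A_k^{\mathrm T}$. The least-squares multipliers $\lambda^k$ and the projected gradient $z^k=Z_k^{\mathrm T}g^k$ are determined by

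$$g^k=A_k\lambda^k+Z_kz^k. \tag{2.2}$$

Given a symmetric positive definite matrix $H_k$ (written $Z_k^{\mathrm T}B_kZ_k$ in [4]), the horizontal and vertical steps are

$$h^k=-Z_kH_k^{-1}z^k,\qquad v^k=-A_k(A_k^{\mathrm T}A_k)^{-1}\Phi_k(x^k+h^k). \tag{2.3}$$

The *Newton step* is $h^k+v^k$. It is judged against the *residual*

$$\rho_k=\|z^k\|^2+\|\Phi_k(x^k)\|. \tag{2.4}$$

(Nothing below changes if the last norm is the $\ell_1$ norm.)

### 2.2. Dropping a constraint

Define the *slope* of a direction $d$ by

$$s_k(d)=(g^k)^{\mathrm T}d-\frac1\mu\sum_{i\in I_k}\min(0,\nabla\phi_i(x^k)^{\mathrm T}d),$$

and put $I(x)=\{i\mid\phi_i(x)=0\}$. Since $t\mapsto-\min(0,t)$ is subadditive, the directional derivative of $p$ satisfies

$$p'(x^k;d)\le s_k(d)\quad\text{whenever } I(x^k)\subseteq I_k. \tag{2.5}$$

Suppose that $\lambda_j^k\notin J$. Project $-\operatorname{sgn}(\lambda_j^k)\nabla\phi_j(x^k)$ onto the orthogonal complement of the other columns of $A_k$, and call the result $d^k$. Then $Z_k^{\mathrm T}d^k=0$ and $\nabla\phi_j(x^k)^{\mathrm T}d^k=-\operatorname{sgn}(\lambda_j^k)\|d^k\|^2$. Thus (2.2) and (2.3) give

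$$s_k(d^k)=-\operatorname{dist}(\lambda_j^k,J)\,\|d^k\|^2,\qquad s_k(h^k)=-(z^k)^{\mathrm T}H_k^{-1}z^k. \tag{2.6}$$

Also $d^k=A_ku$ with $|u_j|=1$, so $\|d^k\|$ is at least the smallest singular value $\sigma_{\min}(A_k)$.

### 2.3. Proof strategy

The method halves its tolerances whenever it tries a dropping step or a Newton step and rejects it. We study these rejections directly. If there were infinitely many, the residual would tend to zero along a subsequence of them. One passage to the limit in (2.2) would then produce a first-order point together with its active set (Lemma 2). But near such a point nothing is rejected (Lemma 1). Once rejections cease, the tolerances are constant and the rest follows quickly.

For Lemma 1 we enclose $p$ between two functions of the form $L+c\|\Phi_k\|_1$, where $L$ is the Lagrangian with its multipliers fixed at the limit point. Since $\nabla L$ vanishes there, the vertical step needs only a first-order estimate.

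## 3. The algorithm

The following is Algorithm 2 of [4], with a rejected trial counted as an iteration of its own. The data are $x^0$ and positive numbers $\epsilon_0,\Lambda_0,\delta$. The tolerances $\epsilon_k,\Lambda_k$ change only in Step 4.

**Iteration $k$.**

*Step 1 (working set).* If iteration $k-1$ was an accepted Newton trial, set $I_k=I_{k-1}$, call iteration $k$ *inherited*, and go to Step 3. Otherwise set $I_k=\{i\mid|\phi_i(x^k)|\le\epsilon_k\}$ and call iteration $k$ *fresh*.

*Step 2 (horizontal step).* If $\|z^k\|>\Lambda_k$, or if $z^k\ne0$ and iteration $k-1$ was a rejected trial, find $x^{k+1}$ by a line search along $h^k$ and end the iteration.

*Step 3 (trial).*

- *Dropping trial*, made if some $\lambda_i^k\notin J$. Choose $j\in I_k$ maximizing $\operatorname{dist}(\lambda_j^k,J)$. Accept if $s_k(d^k)<-\delta$, and then find $x^{k+1}$ by a line search along $d^k$.
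- *Newton trial*, made otherwise. Accept if $p(x^k+h^k+v^k)\le p(x^k)-\delta\rho_k$, and then set $x^{k+1}=x^k+h^k+v^k$.

*Step 4 (rejection).* If the trial was not accepted, set $x^{k+1}=x^k$, $\epsilon_{k+1}=\epsilon_k/2$ and $\Lambda_{k+1}=\Lambda_k/2$.

The proof applies unchanged if an accepted Newton trial is followed by Step 2, with either an inherited or a fresh working set. In particular it covers identification at every iteration, which is what the notation of [4, Section 5] describes. The dropping test includes the factor $1/\mu$, as in [4, (5.28)] and in Part 4 of the proof there.

We have fixed two details.

(a) No rule is given in [4] for choosing among several multipliers outside $J$, although the proof there works with one that stays away from $J$. We take the farthest. Other indices may be tried as well, provided this one is tried before a rejection.

(b) On a fresh iteration $V_k=\{i\mid\phi_i(x^k)<-\epsilon_k\}$, exactly as in [4]. On an inherited iteration, (2.1) specifies that every violated constraint outside $I_k$ still enters the pseudo-gradient.

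Examples 1 and 4 show that the theorem can fail with other choices.

## 4. Convergence results

### 4.1. Definitions and assumptions

(i) A point $\bar x$ is *stationary* if there is $\bar\lambda\in\mathbf R^m$ such that $L=f-\sum_{i=1}^m\bar\lambda_i\phi_i$ satisfies

$$\nabla L(\bar x)=0,\qquad \bar\lambda_i=0\ \text{ if }\phi_i(\bar x)>0,\qquad \bar\lambda_i=1/\mu\ \text{ if }\phi_i(\bar x)<0. \tag{4.1}$$

It is a *first-order point* if, in addition, every $\bar\lambda_i\in J$. It is a *strict second-order point* if $0<\bar\lambda_i<1/\mu$ for $i\in I(\bar x)$, and $y^{\mathrm T}\nabla^2L(\bar x)y>0$ for all $y\ne0$ orthogonal to the active gradients $\nabla\phi_i(\bar x)$, $i\in I(\bar x)$. These are the definitions of [4], with multipliers assigned to the inactive constraints too.

(ii) An infinite set $K$ of iterations *settles* at $\bar x$ if $\bar x$ is a first-order point, $x^k\to\bar x$ along $K$, and $I_k=I(\bar x)$ for $k\in K$.

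(iii) We make the following assumptions.

- **(A1)** The functions $f,\phi_1,\dots,\phi_m$ are twice continuously differentiable.
- **(A2)** The iterates lie in a compact set $W$.
- **(A3)** $W$ contains finitely many stationary points.
- **(A4)** Every first-order point in $W$ is a strict second-order point.
- **(A5)** The columns of each $A_k$ are independent, and so are the active gradients at each cluster point of $\{x^k\}$.
- **(A6)** Line searches do not increase $p$. For some $\gamma>0$, each search along a descent direction $d$ gives $p(x^k)-p(x^{k+1})\ge\gamma\,s_k(d)^2$.
- **(A7)** $\|H_k\|\le b$ for some $b>0$, and $H_k-Z_k^{\mathrm T}\nabla^2L(\bar x)Z_k\to0$ along any set of Newton trials that settles at a point $\bar x$.

These correspond to hypotheses (1)–(7) of [4, Theorem 1]. Two clauses are stated elsewhere in [4] and used in the proof there: independence at limit points is in Section 5.1(iii), and the bound $b$ is in hypothesis (v) of Lemma 1. Neither can be omitted (Examples 2 and 3). The limit in (A7) is written in [4] as $H_k\to\bar Z^{\mathrm T}\nabla^2L(\bar x)\bar Z$. That form presupposes bases with $Z_k\to\bar Z$, and then implies ours.

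(iv) Let $S$ be the set of stationary points in $W$ whose active gradients are independent. It is finite, and each of its points has a unique $\bar\lambda$. We can therefore choose $\kappa,\omega,\beta>0$ such that, at every $\bar x\in S$:

- each of the numbers $|\bar\lambda_i|$ and $|\bar\lambda_i-1/\mu|$ is either zero or at least $\kappa$;
- $\|\sum_{i\in I(\bar x)}u_i\nabla\phi_i(\bar x)\|\ge\omega\|u\|$ for all $u=(u_i)_{i\in I(\bar x)}$;
- $\|\nabla^2L(\bar x)\|<\beta$.

Put

$$\delta_0=\min\{\kappa,\ \kappa\omega^2,\ 1/(2\beta)\}. \tag{4.2}$$

This number depends only on $f$, the $\phi_i$, $\mu$ and $W$.

### 4.2. Statements and proofs

**Lemma 1.** *Assume (A1)–(A7) and $0<\delta<\delta_0$. If a set $K$ of trials settles at $\bar x$, then all but finitely many of them are accepted Newton trials, and $x^{k+1}-x^k\to0$ along $K$.*

**Proof.** We take $k\in K$ large and suppress it. By (A4) and (A5), $\bar x$ is a strict second-order point in $S$. Write $I=I(\bar x)$ and $G=\nabla^2L(\bar x)$.

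Since $V=\{i\mid\phi_i(\bar x)<0\}$, we have $g=\nabla L(x)+A\bar\lambda_I$. Hence $z=Z^{\mathrm T}\nabla L(x)\to0$, $\rho\to0$ and $\lambda\to\bar\lambda_I$. The components of $\bar\lambda_I$ are interior to $J$, so the trial is a Newton trial.

Any limit of unit vectors in the range of $Z$ is orthogonal to the active gradients at $\bar x$. By (A4) and (A7), the eigenvalues of $H$ are therefore bounded away from zero, and they are at most $\beta$. In particular $\|h\|^2=O(\rho)$.

(a) *The constraints.* Since $A^{\mathrm T}h=0$, we have $\Phi(x+h)=\Phi(x)+O(\|h\|^2)=O(\rho)$. The limit of $A$ has independent columns, so $v=O(\rho)$, and $h+v\to0$. Since $A^{\mathrm T}v=-\Phi(x+h)$,

$$\Phi(x+h+v)=\Phi(x+h)+A^{\mathrm T}v+o(\|v\|)=o(\rho). \tag{4.3}$$

(b) *The Lagrangian.* We have $\nabla L(x)^{\mathrm T}h=-z^{\mathrm T}H^{-1}z$ and, by (A7), $h^{\mathrm T}Gh=z^{\mathrm T}H^{-1}z+o(\rho)$. Because $\nabla L(\bar x)=0$, the step $v$ changes $L$ by $o(\|v\|)=o(\rho)$. Thus

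$$L(x+h+v)=L(x)-\tfrac12z^{\mathrm T}H^{-1}z+o(\rho)\le L(x)-\frac{\|z\|^2}{2\beta}+o(\rho). \tag{4.4}$$

(c) *The penalty function.* The difference $p-L$ is the sum of the terms $\bar\lambda_i\phi_i-\min(0,\phi_i)/\mu$. For $i\notin I$ the term vanishes near $\bar x$. For $i\in I$ it equals $\bar\lambda_i|\phi_i|$ or $(1/\mu-\bar\lambda_i)|\phi_i|$, according to the sign of $\phi_i$. So, near $\bar x$,

$$L+\kappa\|\Phi\|_1\le p\le L+\frac1\mu\|\Phi\|_1 .$$

Use the upper bound at $x+h+v$ and the lower bound at $x$. By (4.3) and (4.4),

$$p(x+h+v)-p(x)\le-\frac{\|z\|^2}{2\beta}-\kappa\|\Phi(x)\|_1+o(\rho)\le-(\delta_0-o(1))\rho .$$

Since $\delta<\delta_0$, the trial is accepted. (If $\rho=0$, then $h=v=0$ and the test holds with equality.) ∎

**Lemma 2.** *Assume (A1)–(A5) and $0<\delta<\delta_0$. Let $K$ be an infinite set of trials, none of them an accepted dropping trial, along which $\rho_k\to0$. Then some subset of $K$ settles.*

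**Proof.** Pass to a subsequence on which $x^k\to\bar x$ and the sets $I_k=I$ and $V_k=V$ are constant. Since $\rho_k\to0$, we have $z^k\to0$ and $I\subseteq I(\bar x)$. By (A5) the limit of $A_k$ has independent columns, so $\lambda^k$ converges. Define

$$\bar\lambda_i=\lim\lambda_i^k\ \ (i\in I),\qquad \bar\lambda_i=1/\mu\ \ (i\in V),\qquad \bar\lambda_i=0\ \ \text{otherwise}.$$

The limit of (2.2) is $\nabla L(\bar x)=0$. If $\phi_i(\bar x)<0$ then $i\in V$, and if $\phi_i(\bar x)>0$ then $i\notin I\cup V$. Hence (4.1) holds and $\bar x\in S$.

Suppose that some $\bar\lambda_i\notin J$. Then $i\in I$ and $\operatorname{dist}(\bar\lambda_i,J)\ge\kappa$, so for large $k$ the trial is a dropping trial. By (2.6) and the choice of $j$,

$$-s_k(d^k)\ge\operatorname{dist}(\lambda_i^k,J)\,\sigma_{\min}(A_k)^2 .$$

The right side has a limit of at least $\kappa\omega^2>\delta$. The trial is therefore eventually accepted, contrary to hypothesis.

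Thus $\bar x$ is a first-order point. By (A4), $0<\bar\lambda_i<1/\mu$ for all $i\in I(\bar x)$. But $\bar\lambda_i\in\{0,1/\mu\}$ for $i\notin I$, so $I=I(\bar x)$. ∎

**Theorem 1** (Coleman and Conn). *Let $\{x^k\}$ be generated by the algorithm of Section 3 from any $x^0$ and any $\epsilon_0,\Lambda_0>0$. Assume (A1)–(A7), and let $0<\delta<\delta_0$, with $\delta_0$ given by (4.2). Then*

1. *$\epsilon_k$ is eventually constant, so $\epsilon_k\not\to0$;*
2. *$x^k$ converges to a first-order point of $p$;*
3. *the Newton step is taken for all sufficiently large $k$.*

**Proof.** The values $p(x^k)$ are nonincreasing and bounded, so $\Delta_k=p(x^k)-p(x^{k+1})\to0$.

*Part 1* [Every infinite set of accepted Newton trials has a settling subset along which $x^{k+1}-x^k\to0$. Every infinite set of inherited iterations has a settling subset.]

On accepted Newton trials $\rho_k\le\Delta_k/\delta\to0$, so Lemmas 2 and 1 give the first claim. For the second, apply the first to the preceding iterations. These are accepted Newton trials with the same working sets, and $x^{k+1}-x^k\to0$ preserves the limit.

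*Part 2* [Only finitely many trials are rejected.]

Otherwise $\epsilon_k\to0$ and $\Lambda_k\to0$. If infinitely many rejected trials are inherited, a set of them settles by Part 1. If not, infinitely many are fresh. These satisfy $\rho_k\le\Lambda_k^2+m\epsilon_k\to0$, so a set of them settles by Lemma 2. Both cases contradict Lemma 1. This proves (1), and shows that $\Lambda_k$ is eventually a constant $\Lambda>0$.

*Part 3* [Only finitely many line searches are made.]

For large $k$ we have $I(x^k)\subseteq I_k$. Indeed, any exceptions are inherited, so infinitely many would contain a settling subset. On that subset, continuity eventually gives $I(x^k)\subseteq I(\bar x)=I_k$.

By Part 2, every late horizontal step has $\|z^k\|>\Lambda$, and so has slope less than $-\Lambda^2/b$ by (2.6). An accepted dropping trial has slope less than $-\delta$. By (2.5) and (A6), every late line search therefore gives

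$$\Delta_k\ge\gamma\,\bigl(\min\{\delta,\Lambda^2/b\}\bigr)^2 .$$

Since $\Delta_k\to0$, there are finitely many line searches. With Part 2, this proves (3).

*Part 4* [The iterates converge.]

By (3) and Part 1, every cluster point is a first-order point, and $x^{k+1}-x^k\to0$ along the whole sequence. By (A3) there are finitely many cluster points. Surround them by disjoint closed balls. Eventually the iterates lie in the union of these balls, and the steps are too short to pass from one ball to another. There is thus only one cluster point, which proves (2). ∎

## 5. Examples

These examples justify conventions (a) and (b) and the two clauses noted in Section 4.1(iii). They play no part in the proof. In each, one requirement is removed, the others hold, and conclusion (2) fails for every $0<\delta\le1/5$. Step lengths are restricted only by (A6).

In Examples 1–3, take $\mu=1$, $W=\{(0,0,t)\mid0\le t\le1\}$, $x^0=(0,0,1)$ and $\epsilon_0=\Lambda_0=1/2$. At the iterates, $I_k=\{1,2\}$, $p=t^2/2$ and $\|z^k\|=t$. The set $W$ contains at most one stationary point and no first-order point.

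**Example 1** (arbitrary choice of $j$). Let $f=-x_1-x_2x_3^2+x_3^2/2$, $\phi_1=x_1$, $\phi_2=x_2$ and $H_k=1$. Let each horizontal step replace $t$ by $\min(t/2,\delta)$, so that (A6) holds with $\gamma=3/8$. The first step is horizontal. Thereafter $0<t\le\delta$ and $\lambda^k=(-1,-t^2)$. If $j=2$ is always chosen, every trial has slope $-t^2\ge-\delta$ and is rejected. The iterates tend to the origin, where $\bar\lambda=(-1,0)$.

**Example 2** (independence at the iterates only). Let $f=-x_1+x_3^2/2$, $\phi_1=x_1x_3$ and $\phi_2=x_2$, with the same $H_k$ and line search. Now $\lambda^k=(-1/t,0)$, and every trial has slope $-t\ge-\delta$. The iterates tend to the origin, which is not stationary.

**Example 3** (unbounded $H_k$). Take the functions of Example 1, with $H_k=4^{k+1}$ and unit step lengths. Then $t_{k+1}=(1-4^{-k-1})t_k\ge2/3$, every step is horizontal, and (A6) holds with $\gamma=1/2$. The limit is not stationary.

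**Example 4** (a violated constraint omitted from $g^k$). Let $n=m=1$, $f=x^2/2$, $\phi_1=x-1$, $\mu=1/2$ and $W=[-1,4]$. The only stationary point is the strict second-order point $1$. Take $x^0=4$, $\epsilon_0=2$, $\Lambda_0=4$, $H_0=4/5$, and $H_k=1+1/k$ for $k\ge1$. Then $I_0=\emptyset$. Suppose that inherited iterations use $V_k=\{i\mid\phi_i(x^k)<-\epsilon_k\}$, or $V_k=V_{k-1}$. Then $V_k$ stays empty, every iteration is an accepted Newton trial, and $x^k=-1/k!$ for $k\ge1$. The limit $0$ is not stationary.

## 6. Concluding remarks

The local estimate in [4] expands the smooth part of $p$ and each active constraint to second order in $h+v$, and then bounds the mixed and vertical terms one by one. With a fixed Lagrangian, none of those terms appears. The global argument in [4] treats separately the neighbourhoods of stationary points that are not first-order, oversized working sets, and the cases $\epsilon_k\to0$ and $\epsilon_k\not\to0$. Here Lemma 2 does that work with one limit, and it also covers the working sets retained after Newton steps.

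The proof gives slightly more than the original statement. The quantitative part of (A6) is used only in Part 3, after the tolerances have stopped changing. Theorem 1 therefore remains true if $\gamma$ is replaced by any positive function of $\epsilon_k$ and $\Lambda_k$.
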